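# Improved Trade-offs for Online Ad Allocation with Predictions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Display Ads and the generalized assignment problem (GAP) with free disposal when a predicted allocation is revealed online. Spaeh and Ene gave the first trade-off between robustness $R$ and consistency $C$ for these problems. For the special case of fractional Ad Words, Lindermayr, Megow and Paul recently obtained the stronger trade-off $C=1+R+\ln(1-R)$. We give a deterministic algorithm for Display Ads and GAP that is strictly better than both for every $0<R<1-1/e$. We also determine the optimal trade-off at its two ends: $1-C$ is $(1+o(1))R^2/4$ as $R\to0$, and $C=1-1/e$ at $R=1-1/e$. Our guarantees hold exactly for fractional allocations. For integral allocations they hold up to a factor $1-O(1/\sqrt B)$, where $B$ is the minimum budget.

## 1 Introduction

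An advertising platform must place each impression with a budget-constrained advertiser before it knows the rest of the day's traffic. In the worst case, it can secure a $1-1/e$ fraction of the optimum and no more (Karp et al., 1990; Mehta et al., 2007; Feldman et al., 2009). A platform usually also has a plan computed from past traffic. It wants to earn nearly as much as this plan, while staying protected if the plan is poor.

Spaeh and Ene (2023) showed how to balance these goals for Display Ads and GAP. Later work found better trade-offs for vertex-weighted matching and Ad Words, where all of an advertiser's budget is spent at the same value per unit. We improve on the best of these trade-offs, and we do so for arbitrary values.

**Our Contributions.** Write $R^*=1-1/e$.

1. For every $0<R<R^*$, we obtain robustness $R$ with consistency strictly above $1+R+\ln(1-R)$ (Theorem 1). Giving up $\gamma$ of the optimal robustness gains $\Omega(\sqrt\gamma)$ in consistency, where that curve gains $O(\gamma)$.
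2. As $R\to0$, a second algorithm has consistency $1-R^2/4-O(R^{5/2})$ (Theorem 2). The constant $1/4$ is optimal. The previous loss was about $R$ for Display Ads and $R^2/2$ for Ad Words.
3. An algorithm with robustness $R^*$ cannot have consistency above $R^*$ (Theorem 3).

To our knowledge, all three results are new even for vertex-weighted fractional matching.

### 1.1 Preliminaries

**Problem Definition.** In GAP, each advertiser $a$ has a known budget $B_a$. Impression $t$ arrives with a value $w_{at}\ge0$ and a size $u_{at}>0$ for each $a$. The algorithm immediately chooses shares $x_{at}\ge0$ with $\sum_ax_{at}\le1$. It is *integral* if all shares are $0$ or $1$. Display Ads is the case of unit sizes and integer budgets, and there $B=\min_aB_a$. For integral GAP, $B\ge1$ is a known lower bound on all ratios $B_a/u_{at}$.

We compare against the fractional optimum. By LP duality, its value on a set $S$ of impressions is

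$$\mathrm{OPT}(S)=\min_{\beta\ge0}\Big\{\sum_aB_a\beta_a+\sum_{t\in S}\max_a\,(w_{at}-u_{at}\beta_a)^+\Big\},\tag{1}$$

where $y^+=\max\{y,0\}$. We write $\mathrm{OPT}$ for the whole input.

**Free Disposal Model.** An advertiser may receive more than its budget, and only the best part that fits is counted. Let $L_a(\theta)=\sum_{t:\,w_{at}/u_{at}>\theta}u_{at}x_{at}$. The value of a fractional allocation is

$$\mathrm{val}(x)=\sum_a\int_0^\infty\min\{B_a,L_a(\theta)\}\,d\theta.\tag{2}$$

An integral algorithm may only keep whole impressions.

**Related Problems.** Ad Words is GAP with $u_{at}=w_{at}$ for all positive values. Vertex-weighted matching is Display Ads with $w_{at}\in\{0,w_a\}$.

**Algorithms with Predictions.** The prediction is an allocation that respects all budgets and has value $\mathrm{PRD}$. An algorithm with (expected) value $\mathrm{ALG}$ is *$R$-robust* if always $\mathrm{ALG}\ge R\cdot\mathrm{OPT}$, and *$C$-consistent* if always $\mathrm{ALG}\ge C\cdot\mathrm{PRD}$.

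### 1.2 Related Work

**Online Ad Allocation with Predictions.** Mahdian et al. (2007) initiated the subject for Ad Words. For Display Ads and GAP, and a parameter $\alpha\ge1$, the guarantee of Spaeh and Ene (2023) tends for $B\to\infty$ to

$$R=\frac{1-e^{-\alpha}}{\alpha},\qquad C_{\rm SE}=\Big(1+\frac1{e^\alpha-1}\max\Big\{\frac1\alpha\Big(e^\alpha-\frac{e^\alpha-1}\alpha\Big),\,\alpha\Big\}\Big)^{-1}.\tag{3}$$

Choo et al. (2025) improved the trade-off for vertex-weighted matching and Ad Words. Lindermayr et al. (2026) improved it again for the fractional versions of these problems, to

$$C_{\rm LMP}(R)=1+R+\ln(1-R).$$

They note that their analysis does not directly extend to edge weights. Unweighted matching admits better trade-offs (Choo et al., 2025), and we claim no improvement there.

**Hardness.** Jin and Ma (2022) determined the optimal trade-off for two-stage vertex-weighted matching. Their bound $C\le1-(1-\sqrt{1-R})^2$ applies to our problems. Choo et al. (2025) give numerical bounds from a factor-revealing LP for unweighted instances.

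**Worst-Case Algorithms.** Feldman et al. (2009) introduced free disposal and achieved the ratio $1-1/e$ for large budgets. We use the level-by-level view (2) of free disposal, which appears in Devanur et al. (2016) and Fahrbach et al. (2020).

## 2 Our Algorithm

We describe the algorithm for Display Ads and extend it to GAP in Appendix B. It computes a fractional allocation, which we round online in Appendix A.2.

**Prediction.** Each impression arrives with at most one predicted advertiser. We split advertiser $a$ into $B_a$ *slots* of budget one. The $i$-th impression predicted for $a$ has the $i$-th slot of $a$ as its *predicted slot*. Thus each slot is predicted at most once.

**Parameters.** Fix $0<R\le R^*$, $\tau\in[R/R^*,1]$ and $\kappa\in(0,1]$. For $X\ge0$ define

$$h(X)=(1-e^{X-1})^+,\qquad g(X)=\big(1-(1-R/\tau)e^{X/\tau}\big)^+,\qquad\Gamma(X)=\int_0^Xg.$$

Since $1-R/\tau\ge1/e$ and $\tau\le1$, we have $g\le h$. Let

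$$\Lambda_\tau=\Gamma(1)=\tau\ln\frac{\tau}{\tau-R}-R\in(0,1/e],\qquad C=1-\kappa\Lambda_\tau,$$

$$U(s)=\min\{s,\ s-R+h(s)\},\qquad m(s)=\max\Big\{s,\ \frac{s+\tau-1}\kappa\Big\}.$$

We call $(\tau,\kappa)$ *admissible* if

$$m(s)\,(C-s)\le(1-s)\,U(s)\qquad\text{for all }s\in[0,C].\tag{4}$$

**Algorithm Overview.** A *cell* is a pair $(j,\theta)$ of a slot and a level $\theta\ge0$. It has a load $X$, initially $0$, and it is initially *unmarked*. Giving a share $\xi$ of impression $t$ to a slot of $a$ adds $\xi$ to the loads of its cells with $\theta<w_{at}$. With $\bar X=\min\{X,1\}$, each cell has a bid $b$ and a credit $\phi$:

| | bid $b(X)$ | credit $\phi(X)$ |
|---|---|---|
| unmarked | $\tau g(X)$ | $\kappa\Gamma(X)$ |
| marked | $h(X)$ | $\bar X-C$ |

The total credit is $\Phi=\sum_j\int_0^\infty\phi\,d\theta$. The bid of a slot $j$ of $a$ for impression $t$ is $\int_0^{w_{at}}b\,d\theta$. As $j$ receives more of $t$, its bid decreases continuously and strictly until it is zero. For $z\ge0$, let $D_j(z)$ be the least share after which this bid is at most $z$. The function $D_j$ is continuous, and strictly decreasing where positive.

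Let $j^*$ be the predicted slot and let $s\in[0,C]$ be a *floor*. The allocation $\mathrm{Fill}(s)$ gives $\max\{s,D_{j^*}(z)\}$ to $j^*$ and $D_j(z)$ to every other slot. Here the *price* $z$ is the least nonnegative number for which these shares sum to at most $1$. Their sum is continuous in $(s,z)$, and strictly decreasing in $z$ wherever it exceeds $s$. Since $s<1$, the price and the shares are continuous in $s$.

> **Algorithm 1: Water-Filling with a Floor**
>
> **Input:** $R$ and an admissible pair $(\tau,\kappa)$. For each arriving impression $t$:
>
> 1. Let $\Phi_{\rm old}$ be the current value of $\Phi$.
> 2. If $t$ has a predicted slot $j^*$, belonging to $a$, mark all cells $(j^*,\theta)$ with $\theta<w_{at}$.
> 3. If $\mathrm{Fill}(0)$ would result in $\Phi\ge\Phi_{\rm old}$, set $s=0$. Otherwise, choose $s\in(0,C]$ for which $\mathrm{Fill}(s)$ results in $\Phi=\Phi_{\rm old}$.
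> 4. Allocate $t$ by $\mathrm{Fill}(s)$, and let $z_t$ be the price.

If $t$ has no prediction, then $s=0$ and every slot receives $D_j(z)$. The state of a slot is piecewise constant in $\theta$, with at most $t$ breakpoints. An iteration therefore consists of two nested one-dimensional root searches, which we treat as exact.

**Intuition for our Algorithm.** Whatever we put into a slot before its prediction arrives may later be displaced. In that event the slot exceeds its consistency target by only $1-C$ per level. An unmarked cell therefore collects credit at most $\kappa\Lambda_\tau=1-C$. Marking a cell charges the target $C$, and the floor is just large enough to pay this charge. A marked cell can never be predicted again, so it switches to the classical bid $h$. Condition (4) ensures that the floor never costs more than robustness allows.

**Theorem 1.** *Let $0<R\le R^*$.*

*(a) For every admissible pair, Algorithm 1 obtains*
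$$\mathrm{ALG}\ge\max\{R\cdot\mathrm{OPT},\ C\cdot\mathrm{PRD}\}.$$
*The same holds for fractional GAP, with arbitrary sizes and also with fractional predictions.*

*(b) The pair $(1,1/K)$ is admissible, where*
$$K=\inf_{0<s<1}\Big\{\frac{\Lambda_1}{1-s}+\frac{U(s)}s\Big\},\qquad\Lambda_1=-R-\ln(1-R).$$
*Its consistency $C_1(R)=1-\Lambda_1/K$ satisfies $C_1(R)>C_{\rm LMP}(R)\ge C_{\rm SE}$ for all $R<R^*$. As $\gamma\to0$,*
$$C_1(R^*-\gamma)\ge R^*+\sqrt{2\gamma/e^3}-O(\gamma).$$

*(c) A deterministic integral algorithm achieves the guarantee in (a) up to a factor $1-1/\sqrt{2B}$ for Display Ads, and $(1-1/\sqrt{2B})(1-1/B)$ for GAP.*

Choosing $\tau<1$ improves the guarantee further. In the table below, the bold entries come from evaluating (4) numerically with the stated $\tau$ and $\kappa=(1-C)/\Lambda_\tau$. No proof depends on the table.

| Robustness $R$ | 0.30 | 0.40 | 0.50 | 0.55 | 0.60 | 0.62 |
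|---|---|---|---|---|---|---|
| $C_{\rm SE}$ | 0.814 | 0.769 | 0.711 | 0.678 | 0.649 | 0.638 |
| $C_{\rm LMP}$ (Ad Words only) | 0.943 | 0.889 | 0.807 | 0.751 | 0.684 | 0.652 |
| Theorem 1(b) | 0.946 | 0.900 | 0.835 | 0.787 | 0.720 | 0.680 |
| Theorem 1(a) | **0.949** | **0.905** | **0.840** | **0.795** | **0.730** | **0.689** |
| with $\tau$ | 0.8 | 0.8 | 0.8 | 0.88 | 0.95 | 0.981 |

The next two theorems settle the ends of the trade-off. The first uses a different algorithm, to which the rounding in Theorem 1(c) also applies.

**Theorem 2.** *As $R\to0$, there is a deterministic algorithm for fractional GAP with robustness $R$ and consistency $1-R^2/4-O(R^{5/2})$. No $R$-robust algorithm has consistency above $1-R^2/4$.*

**Theorem 3.** *For every $\delta>0$ there is a $\gamma>0$ such that no algorithm is both $(R^*-\gamma)$-robust and $(R^*+\delta)$-consistent.*

Both impossibility statements hold for randomized fractional algorithms on vertex-weighted instances with any common budget $B$. The one in Theorem 2 is due to Jin and Ma (2022).

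**Comparison to Prior Work.** Spaeh and Ene favor the predicted advertiser by a fixed multiplicative factor. Serving the prediction first and water-filling the rest is the idea of the Push-and-Waterfill algorithm of Choo et al., which is for unweighted graphs and pushes to a fixed level. Our floor depends on the values of all competing advertisers. For $\tau=1$, the functions $g$ and $h$ correspond to the penalty for unpredicted vertices and the safety curve of Lindermayr et al., and the pair $\tau=\kappa=1$ gives their trade-off. They certify robustness and consistency with one dual solution. We use two potentials that value the same allocation differently, and this is what permits $\kappa<1$ and $\tau<1$.

## 3 Analysis

We now prove Theorem 1(a) for Display Ads. The remaining proofs are in the appendices.

**Notation.** For the analysis, each cell also has a *residual*

$$r=\begin{cases}\tau g(X)&\text{if it is unmarked,}\\ \min\{\tau g(Y),h(X)\}&\text{if it was marked at load }Y.\end{cases}$$

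Initially $r=R$. Marking does not change $r$, because $\tau g\le h$. Hence $r$ never increases, and always $0\le r\le b$. Define

$$\psi=\bar X-R+r,\qquad\Psi=\sum_j\int_0^\infty\psi\,d\theta-\sum_tz_t.$$

Both $\Phi$ and $\Psi$ start at zero. By (2),

$$\mathrm{ALG}\ge\sum_j\int_0^\infty\bar X\,d\theta.\tag{5}$$

**Robustness.** We show that in every iteration, with floor $s$,

$$m(s)\,\Delta\Phi+(1-s)\,\Delta\Psi\ge0.\tag{6}$$

We split the iteration into two parts. The first marks the predicted cells and gives them the floor. The second distributes the remaining shares. Write $m=m(s)$. We start with the second part.

**Lemma 4.** *While the mark of a cell is fixed, $\phi$ and $\psi$ are continuous, piecewise smooth and nondecreasing in $X$, and $m\phi'+(1-s)\psi'\ge b$.*

*Proof.* For an unmarked cell, $\phi'=\kappa g$. Where $g>0$ we have $\tau g'=g-1$ and $X<1$, so $\psi'=g$. Elsewhere $\psi'\ge0=g$. The claim follows from $m\kappa+1-s\ge\tau$.

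For a marked cell with $X<1$, we have $\phi'=1$ and $\psi'\in\{1,h(X)\}$. For $X>1$, we have $\phi'=\psi'=h(X)=0$. So both derivatives are at least $h$, and the claim follows from $m+1-s\ge1$. ∎

**Lemma 5.** *Let $s\in[0,C]$. If an unmarked cell is marked and its load rises from $Y$ to $Y+s$, then $m\Delta\phi+(1-s)\Delta\psi\ge0$.*

*Proof.* Marking does not change $\psi$, so $\Delta\psi\ge0$ by Lemma 4. If $Y+s\ge1$, then $\Delta\phi=1-C-\kappa\Gamma(Y)\ge0$ and we are done.

Let $Y+s<1$ and put $A=Y-\Gamma(Y)$. From $g\le h$ we get $A\ge(e^Y-1)/e\ge0$. From $\kappa\le1$ we get

$$\Delta\phi=Y+s-C-\kappa\Gamma(Y)\ge s-C+A.$$

We claim that

$$\Delta\psi=s-\big(\tau g(Y)-h(Y+s)\big)^+\ge U(s)-(e^s-1)A.$$

This is clear if the positive part vanishes. Otherwise $g(Y)>0$, and integrating $\tau g'=g-1$ gives $\tau g(Y)=R-A$. Moreover,

$$h(Y+s)=h(s)-e^s\,\frac{e^Y-1}e\ge h(s)-e^sA.$$

So $\Delta\psi\ge s-R+h(s)-(e^s-1)A$, which proves the claim. Combining the two bounds,

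$$m\Delta\phi+(1-s)\Delta\psi\ge\big[(1-s)U(s)-m(C-s)\big]+A\big[m-(1-s)(e^s-1)\big].$$

The first bracket is nonnegative by (4). The second is nonnegative because $(1-s)e^s\le1$ implies $(1-s)(e^s-1)\le s\le m$. ∎

By Lemma 5, the first part of the iteration contributes a nonnegative amount to (6). In the second part, Lemma 4 shows that each slot contributes at a rate of at least its current bid per unit of share. That bid is at least $z_t$ while the slot is receiving. If $z_t>0$, the shares in this part sum to exactly $1-s$. The contribution is thus at least $(1-s)z_t$, which pays for the new term $-z_t$ in $\Psi$. This proves (6).

In Step 3, either $s=0$, and then $m(s)=0$, or $\Delta\Phi=0$. Since $s<1$, (6) gives $\Delta\Psi\ge0$ in both cases. Hence $\Psi\ge0$ at the end.

Using the final residuals, set

$$\beta_a=\frac1{B_a}\sum_{j\text{ slot of }a}\int_0^\infty(R-r)\,d\theta\ge0.$$

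After iteration $t$, every slot bids at most $z_t$. Since $r\le b$ and $r$ never increases, the final residuals of every slot of $a$ satisfy

$$z_t\ge\int_0^{w_{at}}r\,d\theta\ge Rw_{at}-\int_0^\infty(R-r)\,d\theta.$$

Averaging over the slots of $a$ gives $z_t\ge Rw_{at}-\beta_a$. We insert $\beta/R$ into (1) and use (5):

$$R\cdot\mathrm{OPT}\le\sum_aB_a\beta_a+\sum_tz_t=\sum_j\int_0^\infty\bar X\,d\theta-\Psi\le\mathrm{ALG}.$$

**Consistency.** Since $g\le1$ and $g$ vanishes beyond $1$,

$$\kappa\Gamma(X)\le\min\{\bar X,1-C\}.\tag{7}$$

We first check that the floor in Step 3 exists. With floor $C$, the first part of the iteration changes the credit of a newly marked cell by $\min\{Y,1-C\}-\kappa\Gamma(Y)\ge0$. The second part lowers no credit. So $\mathrm{Fill}(C)$ results in $\Phi\ge\Phi_{\rm old}$, and the intermediate value theorem provides $s$.

By construction, $\Phi$ never decreases. The marked cells have total measure $\mathrm{PRD}$, since each slot is predicted at most once. By (5) and (7),

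$$\mathrm{ALG}\ge\Phi+C\cdot\mathrm{PRD}\ge C\cdot\mathrm{PRD}.\qquad∎$$

## Conclusion

Separate potentials for robustness and consistency give a better trade-off for Display Ads and GAP than was known even for vertex-weighted matching. We also identify the optimal trade-off to leading order at $R=0$ and exactly at $R=1-1/e$. **Limitations:** The optimal curve between these ends remains open. Our rounding loses $O(1/\sqrt B)$, so for integral allocations with small budgets the guarantee of Spaeh and Ene can be the better one. We have not evaluated the algorithms experimentally.

## A Omitted Proofs

### A.1 Proof of Theorem 1(b) (Explicit Trade-off)

Let $d=1+\ln(1-R)\ge0$, so that $1-R=e^{d-1}$ and $\Lambda_1=e^{d-1}-d$. For $0<s<1$,

$$\frac{\Lambda_1}{1-s}+\frac{U(s)}s-1=\min\Big\{\frac{\Lambda_1}{1-s},\ \frac{P(s)}{es(1-s)}\Big\},\qquad P(s)=e^d-eds-(1-s)e^s.\tag{8}$$

We show that $P(s)>0$. If $s\le1/e$, then $e^d-eds\ge e^d-d\ge1>(1-s)e^s$. If $s\ge1/e$, minimizing over all real $d$ gives $e^d-eds\ge-es\ln s$. With $-\ln s>2(1-s)/(1+s)$, we obtain

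$$P(s)>e(1-s)\Big(\frac{2s}{1+s}-e^{s-1}\Big).$$

The last factor is concave, zero at $s=1$, and positive at $s=1/e$, where it exceeds $0.537-0.532$. So it is nonnegative on $[1/e,1]$.

Thus (8) is positive on $(0,1)$ and $K\ge1$. For $\tau=1$ and $\kappa\le1$ we have $m(s)=s/\kappa$. Condition (4) is trivial at $s=0$, and for $s>0$ it is equivalent to $1/\kappa\le\Lambda_1/(1-s)+U(s)/s$. Hence $(1,1/K)$ is admissible.

If $R<R^*$, then $d>0$. The expression (8) then tends to $\Lambda_1$ as $s\to0$ and to infinity as $s\to1$. So $K>1$, and $C_1(R)>1-\Lambda_1=C_{\rm LMP}(R)$.

Next, $(1-s)e^s\le1-s^2/2$ gives $P(s)\ge d-eds+s^2/2$. Hence $P(s)/s\ge\sqrt{2d}-ed$, and

$$K\ge1+\min\{\Lambda_1,\ \sqrt{2d}/e-d\}.$$

For $R=R^*-\gamma$ we have $d=e\gamma+O(\gamma^2)$ and $\Lambda_1=1/e-O(\gamma)$. The bound on $C_1(R^*-\gamma)$ follows.

It remains to compare with (3). The two terms of the maximum there give

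$$\frac{R^2}{1-C_{\rm SE}}=R^2+\min\Big\{\frac{\alpha^2R^3}{1-R},\ e^\alpha R^3\Big\}.$$

We claim that this is at most $e(R^*)^2\approx1.086$. For $\alpha\ge2$, we have $\alpha R\le1$ and $R<0.433$, so it is below $1$. For $1\le\alpha\le2$, note that $R=\int_0^1e^{-\alpha y}dy$ is log-convex in $\alpha$, and hence so is $e^\alpha R^3$. Comparing the two endpoints gives $e^\alpha R^3\le e(R^*)^3$, and $(R^*)^2+e(R^*)^3=e(R^*)^2$. This proves the claim. Since $\Lambda_1/R^2=\sum_{i\ge2}R^{i-2}/i$ increases in $R$,

$$1-C_{\rm LMP}(R)=\Lambda_1\le\frac{R^2}{e(R^*)^2}\le1-C_{\rm SE}.\qquad∎$$

### A.2 Proof of Theorem 1(c) (Rounding)

We use a pessimistic estimator (Raghavan, 1988), integrated over all levels.

**Lemma 6.** *Given a fractional GAP allocation $x$ online, we can deterministically compute online an integral allocation $\hat x$ with $\mathrm{val}(\hat x)\ge(1-1/\sqrt{2B})\,\mathrm{val}(x)$.*

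*Proof.* Rescale the sizes and budget of each advertiser so that all budgets equal $B$ and all sizes are at most $1$. This does not change val. Let $L$ and $\hat L$ be the loads of $x$ and $\hat x$. Set $\eta=\sqrt{2/B}$ and $\eta'=1-e^{-\eta}$, and define

$$E_a(\theta)=\exp\big(\eta'L_a(\theta)-\eta\hat L_a(\theta)\big),\qquad\Xi=\sum_a\int_0^\infty(E_a(\theta)-1)\,d\theta.$$

Suppose we gave $t$ to $a$ with probability $x_{at}$. For $\theta<w_{at}/u_{at}$, the expectation of $E_a(\theta)$ would be multiplied by

$$e^{\eta'u_{at}x_{at}}\big(1-x_{at}(1-e^{-\eta u_{at}})\big)\le1,$$

because $1-e^{-\eta u}\ge\eta'u$ for $u\in[0,1]$. So some choice, possibly leaving $t$ unassigned, does not increase $\Xi$. We make such a choice, and $\Xi\le0$ throughout.

Let $\lambda=1-\eta/2\le\eta'/\eta$. At every advertiser and level,

$$\min\{B,\hat L\}-\lambda\min\{B,L\}\ge(1-E)/\eta.$$

Indeed, if $\hat L\le B$, the left side is at least $\hat L-\eta'L/\eta=-(\ln E)/\eta\ge(1-E)/\eta$. Otherwise it is at least $(1-\lambda)B=1/\eta$. Integrating gives $\mathrm{val}(\hat x)-\lambda\,\mathrm{val}(x)\ge-\Xi/\eta\ge0$. ∎

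In Display Ads, keeping the $B_a$ best impressions of each advertiser yields exactly $\mathrm{val}(\hat x)$. In GAP, whenever a budget is exceeded, we dispose of impressions of least value-size ratio until it is met. Order all impressions given to $a$ by decreasing ratio, breaking ties consistently. The longest prefix that fits is never disposed of. This prefix contains all of them or has size at least $(1-1/B)B_a$. We therefore keep at least $(1-1/B)\,\mathrm{val}(\hat x)$. ∎

### A.3 Proof of Theorem 2 (Small Robustness)

The algorithm departs from the prediction only when the offline optimum grows much faster than the predicted value. Let $[t]=\{1,\dots,t\}$ and $\Delta_t=\mathrm{OPT}([t])-\mathrm{OPT}([t-1])\ge0$. This quantity can be computed when $t$ arrives.

For $0<c\le1$, let $\mathrm{val}_c$ be (2) with budgets $cB_a$. The subroutine $\mathrm{Greedy}(c)$ receives a share $y_t$ of each impression. It distributes this share to maximize $\mathrm{val}_c$ of its own allocation so far.

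**Lemma 7.** *If $y_t\le\sigma$ for all $t$, the final value $V$ of $\mathrm{Greedy}(c)$ is at least $\frac c{c+\sigma}\sum_ty_t\Delta_t$.*

*Proof.* The set function $\mathrm{OPT}$ is submodular, by a standard lattice argument (cf. Topkis, 1978). Take minimizers $\beta,\beta'$ in (1) for sets $S,S'$. Use their coordinatewise maximum for $S\cup S'$ and their minimum for $S\cap S'$. The budget terms keep their sum. An impression's term under the minimum is the larger of its terms under $\beta$ and $\beta'$, and its term under the maximum is at most the smaller. So $\mathrm{OPT}(S\cup S')+\mathrm{OPT}(S\cap S')\le\mathrm{OPT}(S)+\mathrm{OPT}(S')$. Consequently, $\sum_{t\in S}\Delta_t\le\mathrm{OPT}(S)$ for every $S$.

Now let $\beta_a$ be the measure of the levels at which Greedy's final load on $a$ is at least $cB_a$. Then $V\ge c\sum_aB_a\beta_a$. Let $z_t=\max_a(w_{at}-u_{at}\beta_a)^+$. After iteration $t$, giving more of $t$ to $a$ would still increase $\mathrm{val}_c$ at rate at least $(w_{at}-u_{at}\beta_a)^+$. The gain is a sum of concave functions of the shares, and Greedy maximizes it. So it gained at least $y_tz_t$, and $V\ge\sum_ty_tz_t$.

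By (1), $\sum_{t\in S}\Delta_t\le V/c+\sum_{t\in S}z_t$ for every $S$. Taking $S=\{t:y_t>y\}$ and integrating over $y\in[0,\sigma]$ gives $\sum_ty_t\Delta_t\le\sigma V/c+V$. ∎

**Algorithm.** Fix $0<\rho\le1/4$. Let $c=\sqrt\rho$ and $\sigma=\rho^{3/2}$, and define $\varepsilon$ by

$$\frac1\varepsilon+\frac1\sigma=\frac4{(\rho+\sigma)^2}.$$

Then $0<\varepsilon\le\rho^2$ and $\varepsilon=\rho^2/4+O(\rho^{5/2})$. Let $v_t$ be the value that the prediction obtains from $t$, and let $S=\{t:v_t<\rho\Delta_t\}$.

For $t\in S$, we pass the share $y_t=\rho-v_t/\Delta_t$ to $\mathrm{Greedy}(c)$ and the share $\sigma$ to a separate $\mathrm{Greedy}(\varepsilon)$. Everything else follows the prediction. Let $V_1$, $V_2$ and $F$ be the values of these three parts.

The third part respects the budgets. For $L'\le B_a$ we have $\min\{B_a,L+L'\}\ge\min\{cB_a,L\}+(1-c)L'$, and likewise with $\varepsilon$. Hence

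$$\mathrm{ALG}\ge\max\{V_1+(1-c)F,\ V_2+(1-\varepsilon)F\}.$$

**Robustness.** Let $\vartheta=(1-c)(1-\rho-\sigma)\le c/(c+\rho)$. Lemma 7 gives

$$V_1\ge\vartheta\sum_t(\rho\Delta_t-v_t)^+\ge\vartheta(\rho\,\mathrm{OPT}-\mathrm{PRD}).$$

Also $(1-c)F\ge\vartheta\,\mathrm{PRD}$. So the robustness is $R=\vartheta\rho=\rho-O(\rho^{3/2})$. By continuity, this takes every sufficiently small positive value.

**Consistency.** By the AM-GM inequality and Lemma 7,

$$\mathrm{PRD}-F=\sum_{t\in S}\Big(\rho+\sigma-\frac{v_t}{\Delta_t}\Big)v_t\le\frac{(\rho+\sigma)^2}4\sum_{t\in S}\Delta_t=\frac{\varepsilon\sigma}{\varepsilon+\sigma}\sum_{t\in S}\Delta_t\le V_2.$$

So $\mathrm{ALG}\ge(1-\varepsilon)\mathrm{PRD}$, where $\varepsilon=R^2/4+O(R^{5/2})$.

**Optimality.** We recall the argument of Jin and Ma. Here and in Appendix A.4, a *unit* is a batch of $B$ identical impressions. We normalize so that each advertiser has a budget of one unit and earns its value $w_a$ per adjacent unit.

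Two advertisers have values $1$ and $w$. A first unit is adjacent to both and predicted for the second. Let $y$ be the expected share given to the first advertiser. If another unit arrives for the second advertiser alone, robustness requires $y+w\ge R(1+w)$. If instead a predicted unit arrives for the first alone, consistency requires $1+w(1-y)\ge C(1+w)$. With $1+w=1/\sqrt{1-R}$, these imply $1-C\ge(1-\sqrt{1-R})^2\ge R^2/4$. ∎

### A.4 Proof of Theorem 3 (Optimal Robustness)

We run a version of the triangular instance of Karp et al. (1990) several times on one pool of advertisers. Robustness forces the algorithm to fill the pool and ignore the prediction, which then fills the pool itself.

**Construction.** Fix integers $k,n\ge2$. The *pool* has $N=n^{kn}$ advertisers of value $1$. Each has a *height* $\nu_a$, initially $0$. There are $k$ rounds, and all pool advertisers are active at the start of each. A round consists of the following steps, for $i=0,\dots,n-1$:

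1. Let $S$ be the set of active pool advertisers of height $i/n$.
2. Send $|S|/n$ units. Each is adjacent to $S$ and to its own *private* advertiser of value $h(i/n)/R^*\le1$, for which it is predicted.
3. Raise the heights in $S$ by $1/n$, and deactivate a uniformly random subset of $S$ of size $|S|/n$.

All set sizes are deterministic integers, and the input does not depend on the algorithm. An advertiser that is still active at the end of a round has height $1$.

For a step $q$, let $M_q$ be its number of units and $W_q$ the total value of its private advertisers. Let $x_q$ be the expected average load that the algorithm gives them in this step. Let $W^{(\ell)}\le N$ be the sum of $W_q$ over round $\ell$, and let $Nd_\ell$ be the sum of $W_qx_q$ over round $\ell$.

Put $H(X)=\int_0^Xh$, so that $H(X)=X-R^*+h(X)$ on $[0,1]$. Since $h$ is decreasing, after round $\ell$ we have

$$\sum_aH(\nu_a)\le R^*\sum_{\ell'\le\ell}W^{(\ell')}.\tag{9}$$

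**Lemma 8.** *For an $(R^*-\gamma)$-robust algorithm and every $\ell\le k$,*
$$d_\ell^2\le2e\Big((k+1)\gamma+\frac2n+\sum_{\ell'<\ell}d_{\ell'}\Big).$$

*Proof.* Stop after round $\ell$, and let $Q$ be the set of inactive advertisers. Append the following units, without predictions. Each pool advertiser outside $Q$ gets one unit adjacent only to itself. For each step $q$ of round $\ell$, order its private advertisers uniformly at random, and send $M_q$ units, the $p$-th of which is adjacent to positions $p,\dots,M_q$.

The optimum gives the units of round $\ell$ to $Q$, the earlier units to their private advertisers, and the appended units to the rest. So

$$\mathrm{OPT}=N+\sum_{\ell'\le\ell}W^{(\ell')}\le(k+1)N.$$

We bound the algorithm's expected value in three parts.

*The pool.* Condition on the history through the allocation of a step $q$. The remaining deactivations treat the members of its set $S$ symmetrically. So each member ends in $Q$ with the same deterministic probability $\pi_q$. The expected total load on $Q$ is thus at most $\sum_q\pi_qM_q(1-x_q)$, while $\sum_q\pi_qM_q=\sum_{a\in Q}\nu_a$.

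For step $i$ of round $\ell$, we have $\pi_q=1-(1-1/n)^{n-i}\ge h(i/n)$, so $\pi_qM_q\ge R^*W_q$. Advertisers outside $Q$ earn at most $1=\nu_a$. Hence the pool earns at most

$$\sum_a\nu_a-R^*Nd_\ell.$$

Step $i$ of round $\ell$ deactivates $M_q$ advertisers at height $(i+1)/n$, and $h$ is $1$-Lipschitz. So $\sum_ah(\nu_a)\ge R^*W^{(\ell)}-N/n$. Together with $\nu_a=R^*+H(\nu_a)-h(\nu_a)$ and (9), this gives

$$\sum_a\nu_a\le R^*\Big(N+\sum_{\ell'<\ell}W^{(\ell')}\Big)+\frac Nn.$$

*Private advertisers of round $\ell$.* Fix a step, and write $M=M_q$ and $x=x_q$. By symmetry, position $p$ has expected final load at most $x+\sum_{p'\le p}1/(M-p'+1)\le x-\ln(1-p/M)$. The expected loads, capped at $1$, therefore sum to at most

$$1+M\int_0^1\min\{1,x-\ln(1-y)\}\,dy=1+M\big(x+h(x)\big).$$

We have $x+h(x)\le R^*+R^*x-x^2/(2e)$. By Cauchy-Schwarz, the sum of $W_qx_q^2$ over round $\ell$ is at least $Nd_\ell^2$. So these advertisers earn at most

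$$n+R^*W^{(\ell)}+R^*Nd_\ell-\frac{Nd_\ell^2}{2e}.$$

*Earlier private advertisers.* These earn at most $N\sum_{\ell'<\ell}d_{\ell'}$.

Adding the three parts and using $n\le N/n$,

$$(R^*-\gamma)\mathrm{OPT}\le R^*\mathrm{OPT}+\frac{2N}n+N\sum_{\ell'<\ell}d_{\ell'}-\frac{Nd_\ell^2}{2e}.$$

Rearranging proves the lemma. ∎

Now run all $k$ rounds. Then send each pool advertiser one unit that is adjacent only to it and predicted for it. With $W=\sum_\ell W^{(\ell)}$, the prediction is feasible and $\mathrm{PRD}=N+W$. The algorithm earns at most $N(1+\sum_\ell d_\ell)$ in expectation.

In each round, an advertiser reaches height $1$ with probability at least $(1-1/n)^n\ge1/4$. As $H(1)=1/e$, (9) gives $R^*W\ge(1-(3/4)^k)N/e$. The consistency is therefore at most

$$\frac{1+\sum_\ell d_\ell}{1+(1-(3/4)^k)/(e-1)}.$$

For fixed $k$, Lemma 8 and induction on $\ell$ show that $\sum_\ell d_\ell\to0$ as $n\to\infty$ and $\gamma\to0$, uniformly over algorithms. As $k\to\infty$, the denominator tends to $1/R^*$. Choosing first $k$, and then $n$ and $\gamma$, makes the ratio smaller than $R^*+\delta$. ∎

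## B Generalized Assignment Problem

We extend Theorem 1(a) to GAP by letting slots have different capacities.

**Algorithm.** Advertiser $a$ starts with one *reserve* slot of capacity $B_a$. When $t$ is predicted for $a$, we cut a slot of capacity $u_{at}$ from the reserve and make it the predicted slot. This is possible because the prediction is feasible. The new slot copies the loads of the reserve. The reserve is never marked, and we delete it if its capacity reaches zero.

For a slot $j$ of $a$ with capacity $c_j$, we make four changes:

- A share $\xi$ of $t$ adds $\xi u_{at}/c_j$ to the loads at levels $\theta<w_{at}/u_{at}$.
- If $j$ is the predicted slot, these are the levels that are marked.
- The bid of $j$ is $u_{at}\int_0^{w_{at}/u_{at}}b\,d\theta$.
- In $\Phi$, $\Psi$, $\beta_a$ and (5), the integral for $j$ has weight $c_j$.

Cutting a slot changes none of these weighted sums. Inequality (5) still holds, because the capacities of the slots of $a$ sum to $B_a$ and their weighted loads sum to $L_a(\theta)$.

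**Robustness.** The predicted slot has $c_j=u_{at}$, so the floor $s$ raises its loads by exactly $s$, and Lemma 5 applies. For any slot, the weight $c_j$ cancels against the speed $u_{at}/c_j$ of its loads. So Lemma 4 again bounds its contribution per unit of share from below by its bid. Hence (6) holds and $\Psi\ge0$.

After iteration $t$, each slot of $a$ satisfies

$$z_t\ge u_{at}\int_0^{w_{at}/u_{at}}r\,d\theta\ge Rw_{at}-u_{at}\int_0^\infty(R-r)\,d\theta.$$

Averaging with weights $c_j/B_a$ gives $z_t\ge Rw_{at}-u_{at}\beta_a$ for the current value of $\beta_a$, which only increases afterwards. Now (1) gives $\mathrm{ALG}\ge R\cdot\mathrm{OPT}$ as before.

**Consistency.** The floor exists by the same argument as in Section 3. The cells marked for $t$ have weighted measure $u_{at}\cdot w_{at}/u_{at}=w_{at}$. So $\mathrm{ALG}\ge\Phi+C\cdot\mathrm{PRD}\ge C\cdot\mathrm{PRD}$.

**Fractional Predictions.** Split each impression into pieces according to its predicted shares, scaling values and sizes by the share. Any remainder becomes a piece without a prediction. We process the pieces one after another and add up their allocations, weighted by the shares. This changes none of $\mathrm{OPT}$, $\mathrm{PRD}$ and $\mathrm{ALG}$, and it completes the proof of Theorem 1. ∎
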